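\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xb}{\bs{x}}
\newcommand{\tb}{\bs{t}}
\newcommand{\lb}{\bs{\lambda}}
\newcommand{\thb}{\bs{\theta}}
\newcommand{\vt}{\bs{\vartheta}}
\newcommand{\Sg}{\bs{\Sigma}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exact Asymptotic Bayesian Lower Bound\\ for Poisson Data with Multiple Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, to first order, the minimum mean square error matrix for a Poisson time series with $K$ changes, gamma distributed rates and spacings uniform on $\{1,\dots,\tau\}$. The error is of order $\tau^{3/2}$ for each change location, $\tau^{-1/2}$ for each interior rate and $(\ln\tau)/\tau$ for the first rate. We identify all the constants. The mixed Cram\'er-Rao/Weiss-Weinstein bound known for this model is too small by factors of order at least $\sqrt\tau$, $\sqrt\tau$ and $\ln\tau$, respectively. We also derive a bound that dominates it at every sample size, and finite-sample bounds of the correct order for every parameter.
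\end{abstract}

\section{Introduction}

Counts whose mean jumps at unknown times arise in photon-counting astronomy \cite{Sca98} and in the study of accident records \cite{RA86}. Both the change locations and the Poisson rates then have to be estimated. The posterior distribution can be computed for a given record \cite{Fea06}, but this does not show how the best achievable global mean square error (GMSE) depends on the size of the problem. Lower bounds are used for that purpose. For known rates, the Weiss-Weinstein (WW) bound \cite{WW88} was worked out in \cite{BREC17}. Bacharach, El Korso, Renaux and Tourneret \cite{BERT16} treated unknown gamma distributed rates by combining it with the Bayesian Cram\'er-Rao (CR) bound. They later gave a hybrid version in which the rates are deterministic \cite{BERT19}. The general theory has since gained tighter forms of the WW family \cite{CF18}, arbitrary test-point transformations \cite{AT23}, and an asymptotically tight CR bound for regular models \cite{AT24}. In statistics, exact limiting risks are known for a jump of given size \cite{IH81,RS95}, as are optimal localization rates \cite{VFLR23} and Bayesian bounds conditional on the jump exceeding a threshold \cite{Cha23}. The effect of unknown changes on the estimation of the levels is studied in \cite{FG93,Lia10}. To our knowledge, none of these works gives even the order of the minimal GMSE in the model of \cite{BERT16}, whose prior allows arbitrarily small jumps and very short segments.

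In this paper, we find the first-order behavior of the whole minimal GMSE matrix in that model, for any fixed number of changes (Theorem~\ref{th:main}). The resulting bound is asymptotically attained, so no other bound can improve on it to first order. It is governed by two rare events. The first is that one jump is too small to be located. This also makes the numbering of the other segments uncertain, so that the interior rates are not estimated at the parametric rate in mean square. The second is that the first segment is too short to be noticed. We also give finite-sample bounds (Theorem~\ref{th:finite}). They strengthen the bound of \cite{BERT16} and, unlike it, have the correct order for every parameter (Corollary~\ref{cor}).

\section{Poisson Time Series with Several Changes: problem formulation}

We use the model of \cite{BERT16}. Let $K\ge1$, $\tau\ge2$ and $T\ge K\tau+1$ be integers. The change locations $\tb=[t_1,\dots,t_K]^T$, together with $t_0=0$ and $t_{K+1}=T$, define segments of lengths $n_k=t_k-t_{k-1}$. Given $\tb$ and the rates $\lb=[\lambda_1,\dots,\lambda_{K+1}]^T$, the observations $\xb=[x_1,\dots,x_T]^T$ are independent, with
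\[
x_i\sim\mathcal P(\mu_i),\qquad \mu_i=\lambda_k\quad\text{for }t_{k-1}<i\le t_k .
\]
The lengths $n_1,\dots,n_K$ are independent and uniform on $\{1,\dots,\tau\}$. A vector $\tb$ with positive prior probability is called \emph{admissible}. The rates are independent of each other and of $\tb$, with densities
\[
f_k(y)=\frac{\beta^{\alpha_k}}{\Gamma(\alpha_k)}\,y^{\alpha_k-1}e^{-\beta y},\qquad y>0 .
\]
We assume $\alpha_k\ge1$. Statements involving a CR-type bound require $\alpha_k>2$, as in \cite{BERT16}.

Write $\thb=[\lb^T,\tb^T]^T$, and let $f(\xb,\lb,\tb)$ be the joint density. Every estimator satisfies
\[
\mathbf{GMSE}(\hat\thb)=\E\{(\thb-\hat\thb)(\thb-\hat\thb)^T\}\succeq\Sg:=\E\{\Cov(\thb\mid\xb)\},
\]
with equality for the posterior mean. Our aim is to bound $\Sg$ from below and to find its asymptotic value. Matrix entries are indexed by the parameters when convenient, and $\E\{Y;F\}$ denotes the expectation of $Y$ times the indicator $\mathbb I\{F\}$.

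\section{Weighted Cram\'er-Rao/Weiss-Weinstein bound}

Choose integer test points $\bs h=(h_1,\dots,h_K)$ with $1\le|h_k|<\tau$. Let $\bs e_k$ be the $k$-th unit vector. The test functions of \cite{BERT16} are $\bs\psi=\nabla_{\lb}\ln f$ and
\[
\phi_k=\sqrt{\frac{f(\xb,\lb,\tb+h_k\bs e_k)}{f(\xb,\lb,\tb)}}-\sqrt{\frac{f(\xb,\lb,\tb-h_k\bs e_k)}{f(\xb,\lb,\tb)}},\qquad k=1,\dots,K .
\]
Let $\bs P$ be the second moment matrix of $[\bs\psi^T,\bs\phi^T]^T$, assumed invertible, and let $\bs V=\E\{\thb\,[\bs\psi^T,\bs\phi^T]\}$. The bound of \cite{BERT16} is
\[
\bs R(\bs h)=\bs V\bs P^{-1}\bs V^T .
\]
We improve it by multiplying $\bs\phi$ by the best weights depending on $\lb$. The idea of weighting test functions goes back to \cite{BMZ87}.

We first introduce some notation. Put
\[
\Delta_k=\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k},\qquad
\Phi_k(h)=\E\{e^{-|h|\Delta_k^2/2}\},\qquad
u_k(h)=\begin{cases}(1-|h|/\tau)^2,&k<K,\\ 1-|h|/\tau,&k=K.\end{cases}
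\]
Thus $u_k(h)$ is the probability that $\tb+h\bs e_k$ is admissible. Two Poisson vectors with means $(\mu_i)$ and $(\mu_i^*)$, and laws $p$ and $p^*$, have Bhattacharyya coefficient
\begin{equation}\label{eq:bc}
\sum_{\xb}\sqrt{p(\xb)p^*(\xb)}=\exp\Bigl\{-\frac12\sum_i\bigl(\sqrt{\mu_i}-\sqrt{\mu_i^*}\bigr)^2\Bigr\}.
\end{equation}
For fixed $\lb$, denote it by $\mathrm{BC}(\tb,\tb^*)$ when $\tb$ and $\tb^*$ are both admissible, and set $\mathrm{BC}=0$ otherwise.

The bound uses the conditional moments $\bs V_{22}(\lb)=\E\{\tb\bs\phi^T|\lb\}$, $\bs P_{12}(\lb)=\E\{\bs\psi\bs\phi^T|\lb\}$ and $\bs P_{22}(\lb)=\E\{\bs\phi\bs\phi^T|\lb\}$. Their possibly nonzero entries are
\begin{align}
[\bs V_{22}(\lb)]_{k,k}&=-h_ku_k(h_k)e^{-|h_k|\Delta_k^2/2},\label{eq:V}\\
[\bs P_{12}(\lb)]_{k,k}&=[\bs V_{22}(\lb)]_{k,k}\,\Delta_k/\sqrt{\lambda_k},\qquad
[\bs P_{12}(\lb)]_{k+1,k}=[\bs V_{22}(\lb)]_{k,k}\,\Delta_k/\sqrt{\lambda_{k+1}},\label{eq:P12}\\
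[\bs P_{22}(\lb)]_{k,l}&=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\E_{\tb}\{\mathrm{BC}(\tb+\sigma h_k\bs e_k,\tb+\sigma'h_l\bs e_l)\}.\label{eq:P22}
\end{align}
The matrix $\bs P_{11}=\E\{\bs\psi\bs\psi^T\}$ is diagonal, with entries $\beta\,\E\{n_k\}/(\alpha_k-1)+\beta^2/(\alpha_k-2)$.\footnote{Here $\E\{n_{K+1}\}=T-K(\tau+1)/2$, whereas the formula printed in \cite{BERT16} uses $(\tau+1)/2$ for every $k$. By $\bs R(\bs h)$ we always mean the bound computed from the definitions of $\bs V$ and $\bs P$.} With $\dagger$ denoting the pseudo-inverse, define
\begin{gather*}
\bs Q=\E\{\bs V_{22}(\lb)\bs P_{22}(\lb)^\dagger\bs V_{22}(\lb)\},\qquad
\bs N=\E\{\bs V_{22}(\lb)\bs P_{22}(\lb)^\dagger\bs P_{12}(\lb)^T\},\\
\bs S=\E\{\bs P_{12}(\lb)\bs P_{22}(\lb)^\dagger\bs P_{12}(\lb)^T\},\\
\bs R^+(\bs h)=\begin{bmatrix}\bs0&\bs0\\ \bs0&\bs Q\end{bmatrix}
+\begin{bmatrix}\bs I\\ \bs N\end{bmatrix}(\bs P_{11}-\bs S)^{-1}\begin{bmatrix}\bs I\\ \bs N\end{bmatrix}^T .
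\end{gather*}

For an interior rate we use a different perturbation, which moves a whole segment. For $2\le k\le K$ and $y_2^*=y_1+y_3-y_2$, let
\[
\Psi_k(h)=\int f_{k-1}(y_1)\min\{f_k(y_2),f_k(y_2^*)\}f_{k+1}(y_3)\,(y_2-y_2^*)^2\,
e^{-h\left[(\sqrt{y_2}-\sqrt{y_1})^2+(\sqrt{y_2^*}-\sqrt{y_3})^2\right]}\dd\bs y .
\]
The integral is over $\bs y\in\mathbb R_+^3$ with $y_2^*>0$ and $|y_2-y_1|<|y_2-y_3|$.

\begin{theorem}\label{th:finite}
The following hold for all $K$, $\tau$ and $T$.

(a) If all $\alpha_k>2$, then $\Sg\succeq\bs R^+(\bs h)\succeq\bs R(\bs h)$, and
\begin{equation}\label{eq:ft}
[\bs R^+(\bs h)]_{t_k,t_k}\ge\tfrac12h_k^2\,u_k(h_k)\,\Phi_k(2h_k).
\end{equation}

(b) The rates satisfy
\begin{align}
[\Sg]_{\lambda_k,\lambda_k}&\ge\frac{\alpha_k}{\beta}\,\E\Bigl\{\frac1{\beta+n_k}\Bigr\},&&1\le k\le K+1,\label{eq:oracle}\\
[\Sg]_{\lambda_k,\lambda_k}&\ge\frac1{2\tau}\sum_{h=1}^{\tau-1}u_k(h)\Psi_k(h),&&2\le k\le K.\label{eq:relabel}
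\end{align}
\end{theorem}

\section{Exact asymptotic bound for multiple change-points}

This section states the main result. All proofs are in the appendix. We fix $K$ and the priors of the rates, and let
\[
\tau\to\infty,\qquad T/\tau\to\rho\in[K,\infty).
\]
When $K=\rho=1$ we assume $T=\tau+1$, and call this the \emph{symmetric case}. These assumptions cover the largest choice $\tau=\lfloor(T-1)/K\rfloor$ for every $K$. We group the interior rates and the rescaled locations into
\[
\vt=[\lambda_2,\dots,\lambda_K,\ t_1/\tau,\dots,t_K/\tau]^T\in\mathbb R^{2K-1}.
\]

We first define the constant associated with $\vt$. When one jump is of order $\tau^{-1/2}$, the data clearly show only $K$ levels and $K-1$ changes. Such a configuration is written $\omega=(\bs a,\bs r)$, where $\bs a\in\mathbb R_+^K$ and $0=r_0<r_1<\dots<r_{K-1}<r_K=\rho$. Placing the remaining change at $s\in(r_{k-1},r_k)$ gives the rates and rescaled locations
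\begin{equation}\label{eq:insert}
(a_1,\dots,a_k,a_k,\dots,a_K),\qquad (r_1,\dots,r_{k-1},s,r_k,\dots,r_{K-1}).
\end{equation}
Let $\bs z(s)$ be the corresponding value of $\vt$. Let $\chi(s)=1$ if the $K$ successive increments of these locations, starting from $0$, are all at most $1$, and $\chi(s)=0$ otherwise. For $s\in(r_{k-1},r_k)$, put
\[
w(s)=\chi(s)\sqrt{a_k}\,\prod_{j=1}^kf_j(a_j)\prod_{j=k}^Kf_{j+1}(a_j),\qquad
v(s)=\frac{(s-r_{k-1})(r_k-s)}{r_k-r_{k-1}} .
\]
Let $Y$ consist of independent Brownian bridges on the intervals $[r_{k-1},r_k]$, so that $Y(s)$ has variance $v(s)$. Define
\begin{equation}\label{eq:Z}
Z(s)=w(s)\int_{\mathbb R}e^{bY(s)-b^2v(s)/2}\dd b=w(s)\sqrt{\frac{2\pi}{v(s)}}\,\exp\Bigl\{\frac{Y(s)^2}{2v(s)}\Bigr\}.
\end{equation}
By the law of the iterated logarithm, $Z$ is almost surely integrable. With $\bar{\bs z}=\int\bs zZ/\int Z$, set
\begin{equation}\label{eq:M}
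\bs M=\int\E\Bigl\{\int_0^\rho\bigl(\bs z(s)-\bar{\bs z}\bigr)\bigl(\bs z(s)-\bar{\bs z}\bigr)^TZ(s)\dd s\Bigr\}\dd\omega .
\end{equation}
Here $\mathrm d\omega$ is Lebesgue measure in $(a_1,\dots,a_K,r_1,\dots,r_{K-1})$, and the integrand is zero when $\int Z=0$.

The constants for the two extreme rates involve the Poisson divergence $D(y\|y^*)=y\ln(y/y^*)-y+y^*$. Put
\begin{equation}\label{eq:c1}
c_1=\frac{\alpha_1}{\beta}+\E\Bigl\{\frac{(\lambda_1-\lambda_2)^2}{2D(\lambda_1\|\lambda_2)}\Bigr\}.
\end{equation}
In the symmetric case, let $q_\tau=\tau/\ln\tau$, and define $c_2$ by exchanging the indices $1$ and $2$ in \eqref{eq:c1}. In all other cases, let $q_\tau=\tau$ and
\begin{equation}\label{eq:clast}
c_{K+1}=\frac{\alpha_{K+1}}{\beta}\,\E\Bigl\{\frac1{\rho-S_K}\Bigr\},
\end{equation}
where $S_K$ is a sum of $K$ independent variables uniform on $[0,1]$.

\begin{theorem}\label{th:main}
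The matrix $\bs M_*=\diag(c_1,\bs M,c_{K+1})$ is finite and positive definite. For the normalized parameter
\[
\bs\xi=\bigl[\sqrt{\tau/\ln\tau}\;\lambda_1,\ \ \tau^{1/4}\vt^T,\ \ \sqrt{q_\tau}\;\lambda_{K+1}\bigr]^T,
\]
we have
\[
\E\{\Cov(\bs\xi\mid\xb)\}\longrightarrow\bs M_* .
\]
Hence, for each $\varepsilon>0$ and all large $\tau$, every estimator satisfies $\mathbf{GMSE}(\hat{\bs\xi})\succeq(1-\varepsilon)\bs M_*$, and the posterior mean satisfies $\mathbf{GMSE}(\hat{\bs\xi})\preceq(1+\varepsilon)\bs M_*$.
\end{theorem}

In particular, for $1\le k\le K$ and $2\le j\le K$,
\[
[\Sg]_{t_k,t_k}\sim[\bs M]_{t_k,t_k}\,\tau^{3/2},\qquad
[\Sg]_{\lambda_j,\lambda_j}\sim[\bs M]_{\lambda_j,\lambda_j}\,\tau^{-1/2},\qquad
[\Sg]_{\lambda_1,\lambda_1}\sim c_1\frac{\ln\tau}{\tau}.
\]
The slow decay for $\lambda_j$ can be read from \eqref{eq:insert}: this rate equals $a_{j-1}$ or $a_j$, according to where the small jump lies. In \eqref{eq:c1}, the first term would be present even if $\tb$ were known. The second arises because the posterior overlooks a first segment shorter than about $\ln\tau/(2D(\lambda_1\|\lambda_2))$.

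\begin{corollary}\label{cor}
Assume that all $\alpha_k>2$. There are constants $c,C>0$ such that the following hold for large $\tau$.

(a) For every $\bs h$, $\bs R(\bs h)\preceq C\diag(\tau^{-1}\bs I_{K+1},\tau\bs I_K)$. Thus $[\Sg]_{i,i}/[\bs R(\bs h)]_{i,i}$ is at least $c\sqrt\tau$ for every location and every interior rate, and at least $c\ln\tau$ for $\lambda_1$.

(b) With $h_k=\lfloor\tau/2\rfloor$, each diagonal entry of $\Sg$ is at most $C$ times the best of its lower bounds \eqref{eq:ft}--\eqref{eq:relabel}.
\end{corollary}

\subsection{Evaluating the bounds}

The matrix $\bs R^+(\bs h)$ requires integration over $\lb$ only, and no averaging over the data. The scalar bounds are simpler. If $B\sim\mathrm{Beta}(\alpha_k,\alpha_{k+1})$, integrating out $\lambda_k+\lambda_{k+1}$ gives
\[
\Phi_k(h)=\E\Bigl\{\Bigl(1+\frac{|h|}{2\beta}\bigl(\sqrt B-\sqrt{1-B}\bigr)^2\Bigr)^{-\alpha_k-\alpha_{k+1}}\Bigr\}.
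\]
In the same way, the expectation in \eqref{eq:c1} equals $\frac{\alpha_1+\alpha_2}{2\beta}\E\{(2B-1)^2/D(B\|1-B)\}$, with $k=1$. The density of $\Delta_k$ is bounded and continuous, and its value at zero is $2\kappa_k$, where
\[
\kappa_k=\int_0^\infty\sqrt y\,f_k(y)f_{k+1}(y)\dd y=\frac{\sqrt\beta\;\Gamma(\alpha_k+\alpha_{k+1}-\frac12)}{2^{\alpha_k+\alpha_{k+1}-1/2}\,\Gamma(\alpha_k)\Gamma(\alpha_{k+1})}.
\]
Therefore
\begin{equation}\label{eq:Phi}
\Phi_k(h)\sim2\kappa_k\sqrt{2\pi/|h|}\qquad(|h|\to\infty).
\end{equation}
For $K=1$, \eqref{eq:M} factors as $M=\kappa_1M_0(\rho)$. The number $M_0(\rho)$ is an expectation over one Brownian bridge and does not depend on the priors of the rates. We do not have an elementary expression for it.

\section{Numerical illustration}

Consider the symmetric case with $\alpha_1,\alpha_2>2$. By \eqref{eq:P12}, the entries of $\E\{\bs P_{12}(\lb)\}$ are $O(u_1(h))$. By \eqref{eq:P22}, $\E\{P_{22}(\lb)\}$ lies between $2u_1(h)(1-\Phi_1(2h))$ and $2u_1(h)$. The coupling between the blocks of $\bs P$ therefore changes the diagonal of $\bs R$ only by a factor $1+O(1/\tau)$. Using \eqref{eq:Phi}, we obtain
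\[
\max_h[\bs R(h)]_{t_1,t_1}\sim\pi\kappa_1^2\tau,\qquad [\bs R(h)]_{\lambda_1,\lambda_1}\sim\frac{2(\alpha_1-1)}{\beta\tau}.
\]
In contrast, the right-hand side of \eqref{eq:ft} at $h=\lfloor3\tau/5\rfloor$ is equivalent to $\frac25(\frac35)^{3/2}\sqrt\pi\,\kappa_1\tau^{3/2}$. This also shows that $M_0(1)>0.329$.

For $\alpha_1=\alpha_2=3$ and $\beta=1$, the leading terms are as follows. They are rounded evaluations of the formulas, not simulation results.
\[
\begin{array}{c|ccc}
&\text{bound }\bs R&\text{scalar bounds of Theorem 1}&\text{minimal GMSE}\\ \hline
t_1&0.263\,\tau&0.095\,\tau^{3/2}&0.289\,M_0(1)\,\tau^{3/2}\\
\lambda_1&4/\tau&3\,(\ln\tau)/\tau&5.9\,(\ln\tau)/\tau
\end{array}
\]

\appendix[Derivation of the bounds]

\subsection{Derivation of the finite-sample bounds}

\subsubsection{Theorem \ref{th:finite}(a)}

Formulas \eqref{eq:V} and \eqref{eq:P22} follow from \eqref{eq:bc}, after shifting the summation index $\tb$ in the first case. For \eqref{eq:P12}, note that under the normalized weights $\sqrt{pp^*}$, the variable $x_i$ has mean $\sqrt{\mu_i\mu_i^*}$. Only the $|h_k|$ samples that change segment thus contribute to the likelihood score. The prior score contributes equally for $h_k$ and $-h_k$, and cancels. These are the computations of \cite{BERT16} before integration over $\lb$.

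Let $\tilde\thb=\thb-\E\{\thb|\xb\}$. Integration by parts gives $\E\{\bs\psi|\xb,\tb\}=\bs0$ and $\E\{\lb\bs\psi^T\}=-\bs I$. A shift of $\tb$ gives $\E\{\bs\phi|\xb,\lb\}=\bs0$. Hence
\[
\E\{\tilde\thb\bs\psi^T\}=-\begin{bmatrix}\bs I\\ \bs0\end{bmatrix},\qquad
\E\{\tilde\thb\bs\phi^T|\lb\}=\begin{bmatrix}\bs0\\ \bs V_{22}(\lb)\end{bmatrix}.
\]
Let $\mathcal H$ be the space of square integrable variables of the form $\bs g(\lb)^T\bs\phi$. The orthogonal projection of a variable $F$ on $\mathcal H$ is $\E\{F\bs\phi^T|\lb\}\bs P_{22}(\lb)^\dagger\bs\phi$. The projection of $\tilde\thb$ therefore has Gram matrix $\diag(\bs0,\bs Q)$.

The residual $\bs\psi_\perp=\bs\psi-\bs P_{12}(\lb)\bs P_{22}(\lb)^\dagger\bs\phi$ has Gram matrix $\bs P_{11}-\bs S$, and $\E\{\tilde\thb\bs\psi_\perp^T\}=-[\bs I,\bs N^T]^T$. The identity block shows that the components of $\bs\psi_\perp$ are linearly independent, so $\bs P_{11}-\bs S$ is invertible. It follows that $\bs R^+$ is the Gram matrix of the projection of $\tilde\thb$ on $\mathcal H\oplus\mathrm{span}(\bs\psi_\perp)$. The matrix $\bs R$ is the Gram matrix of its projection on the smaller space $\mathrm{span}(\bs\psi,\bs\phi)$. Hence $\Sg\succeq\bs R^+\succeq\bs R$.

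Projecting only on the variables $g(\lb)\phi_k$ gives $[\bs Q]_{k,k}\ge\E\{[\bs V_{22}(\lb)]_{k,k}^2/[\bs P_{22}(\lb)]_{k,k}\}$. Since $[\bs P_{22}(\lb)]_{k,k}\le2u_k(h_k)$, this proves \eqref{eq:ft}.

\subsubsection{Theorem \ref{th:finite}(b)}

Given $(\xb,\tb)$, the rates are independent, and $\lambda_k$ is gamma with parameters $\alpha_k+\sum_{t_{k-1}<i\le t_k}x_i$ and $\beta+n_k$. Thus
\begin{equation}\label{eq:condvar}
\E\{\mathrm{Var}(\lambda_k|\xb,\tb)\}=\frac{\alpha_k}{\beta}\,\E\Bigl\{\frac1{\beta+n_k}\Bigr\},
\end{equation}
which proves \eqref{eq:oracle}.

For \eqref{eq:relabel} we use Le Cam's two-point argument \cite{LeC73}, with a transformed test point in the spirit of \cite{AT23}. Let $\thb^*$ be obtained from $\thb$ by adding $h=n_k$ to both $t_{k-1}$ and $t_k$, and by replacing $\lambda_k$ with $\lambda_k^*=\lambda_{k-1}+\lambda_{k+1}-\lambda_k$. Let $\mathcal A$ be the set where $\tb$ and $\tb^*$ are admissible, $\lambda_k^*>0$ and $|\lambda_k-\lambda_{k-1}|<|\lambda_k-\lambda_{k+1}|$. The map $\thb\mapsto\thb^*$ is injective and preserves the product of Lebesgue and counting measures. It reverses the last inequality, so the image of $\mathcal A$ is disjoint from $\mathcal A$.

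Let $p,p^*$ be the laws of $\xb$ under $\thb,\thb^*$. For any estimator,
\[
\sum_{\xb}\bigl[p\,(\lambda_k-\hat\lambda_k)^2+p^*(\lambda_k^*-\hat\lambda_k)^2\bigr]
\ge(\lambda_k-\lambda_k^*)^2\sum_{\xb}\frac{pp^*}{p+p^*}
\ge\frac{(\lambda_k-\lambda_k^*)^2}{2}\Bigl(\sum_{\xb}\sqrt{pp^*}\Bigr)^2,
\]
where the last step is the Cauchy-Schwarz inequality. The pair of means $(\mu_i,\mu_i^*)$ equals $(\lambda_k,\lambda_{k-1})$ on $h$ samples and $(\lambda_{k+1},\lambda_k^*)$ on $h$ others. Elsewhere the means agree. The probability that $n_k=h$ and $\tb^*$ is admissible is $u_k(h)/\tau$. Multiply the inequality by the smaller of the prior densities at $\thb$ and $\thb^*$, integrate over $\mathcal A$, and use \eqref{eq:bc}. This gives \eqref{eq:relabel}.

\subsection{Preliminary estimates for Theorem \ref{th:main}}

From now on $\tau$ is large, and $c,C$ denote positive constants independent of $\tau$. We use the standard device of a posterior copy: $\thb'$ is drawn from the posterior, independently of $\thb$ given $\xb$. Primes mark quantities computed from $(\thb',\xb)$. This pair has the same law as $(\thb,\xb)$, and
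\[
\Sg=\tfrac12\E\{(\thb-\thb')(\thb-\thb')^T\}.
\]

Set $s_k=t_k/\tau$, $\ell_k=n_k/\tau$, $\underline\ell_k=\min(\ell_k,\ell_{k+1})$, $\delta_k=\lambda_{k+1}-\lambda_k$ and $\Lambda=1+\max_k\lambda_k$. Identify a sequence $(y_i)$ with the function on $(0,T/\tau]$ equal to $y_i$ on $((i-1)/\tau,i/\tau]$. Define
\[
\|y\|=\sup_I|I|^{-1/4}\Bigl|\int_Iy\Bigr|,
\]
where $I$ ranges over intervals. H\"older norms of this kind were used for change detection in \cite{RS04}. Finally, put
\[
U=\Lambda+\sqrt\tau\,\|x-\mu\|,\qquad W=\max(U,U'),\qquad
\gamma=\sqrt\tau\,\min_{k\le K}|\delta_k|\,\underline\ell_k^{3/4}.
\]

\begin{lemma}\label{lem:noise}
For every $p\ge1$, $\E\{U^p|\thb\}\le C_p\Lambda^p$.
\end{lemma}

\begin{IEEEproof}
It suffices to treat even $p\ge6$. The sum $F$ of $x_i-\mu_i$ over a block of $2^j$ samples is a centered Poisson variable, so $\E\{F^p|\thb\}\le C_p(\Lambda2^j)^{p/2}$. Every interval is a union of dyadic blocks, at most two of each size, and at most two parts of a single cell. Summing a geometric series shows that $\sqrt\tau\|x-\mu\|$ is at most $C$ times the maximum of $|F|/(\tau2^j)^{1/4}$ over dyadic blocks. The $p$-th moment of this maximum is at most
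\[
C_p\Lambda^{p/2}\sum_{2^j\le T}\frac{T}{2^j}\Bigl(\frac{2^j}{\tau}\Bigr)^{p/4}\le C_p\Lambda^{p/2}.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:stab}
Let $\mu$ and $\mu'$ be step functions on the same interval, each specified by $J\ge0$ ordered break points and $J+1$ levels, with notation as above. Suppose that $\eta>0$, $\|\mu-\mu'\|\le\eta$, and $7\eta\le|\delta_k|\underline\ell_k^{3/4}$ for all $k\le J$. Then
\[
|s_k-s_k'|\le(3\eta/|\delta_k|)^{4/3}\le\underline\ell_k/3\quad(k\le J),\qquad
|\lambda_k-\lambda_k'|\le3\eta\,\ell_k^{-3/4}\quad(k\le J+1).
\]
\end{lemma}

\begin{IEEEproof}
Let $d_k=(3\eta/|\delta_k|)^{4/3}$. Since $(3/7)^{4/3}<1/3$, we have $d_k\le\underline\ell_k/3$. Suppose that $\mu'$ is constant on $(s_k-d_k,s_k+d_k)$. Comparing the integrals of $\mu-\mu'$ over the two halves gives $|\delta_k|d_k\le2\eta d_k^{1/4}$, that is, $3\eta\le2\eta$. This is impossible. Each of these $J$ disjoint intervals therefore contains a break point of $\mu'$, and the $k$-th contains $s_k'$. Consequently $\mu'=\lambda_k'$ on the middle third of the $k$-th segment of $\mu$. Integrating over that third gives the last inequality.
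\end{IEEEproof}

We have $\|\mu-\mu'\|\le2W/\sqrt\tau$, so Lemma~\ref{lem:stab} applies when $\gamma\ge14W$. Since $\gamma\le\sqrt\tau\,\Lambda\,\ell_k^{3/4}$ for every $k$, it then gives $|\vt-\vt'|\le CW^2/\gamma$. In all cases $|\vt-\vt'|\le CW$. Combining these estimates, and exchanging the two copies, yields
\begin{equation}\label{eq:crude}
|\vt-\vt'|\le\frac{CW^2}{1+\max(\gamma,\gamma')} .
\end{equation}

For all $k\le K+1$ and all $j$, $\Pr(n_k=j)\le1/\tau$. Hence $\Pr(\ell_k<\varepsilon)\le\varepsilon$ and $\E\{\underline\ell_k^{-7/8}\}\le C$. Also $f_k(y)\le Ce^{-\beta y/2}$, so the measures $\E\{\Lambda^p;\delta_k\in\cdot\}$ and $\E\{\Lambda^p;\Delta_k\in\cdot\}$ have bounded densities for each $p$. Integrating over $\delta_k$ for fixed $\tb$, and summing over $k$, we obtain
\begin{equation}\label{eq:gamma}
\Pr(\gamma\le y)\le Cy\,\tau^{-1/2},\qquad \E\{U^p(1+\gamma)^{-3/2}\}\le C_p\tau^{-1/2}.
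\end{equation}
The second estimate also uses Lemma~\ref{lem:noise}. Distinguishing the cases $W=U$ and $W=U'$ gives
\begin{equation}\label{eq:W}
\E\{W^p(1+\max(\gamma,\gamma'))^{-3/2}\}\le C_p\tau^{-1/2}.
\end{equation}
In particular, $\Sg_\vartheta:=\E\{\Cov(\vt|\xb)\}=O(\tau^{-1/2})$.

\subsection{Derivation of $\bs M$}

\subsubsection{Reduction to one small jump}

For $k\le K$, merge segments $k$ and $k+1$, and give the merged segment the level
\[
a_k=\frac{\ell_k\lambda_k+\ell_{k+1}\lambda_{k+1}}{\ell_k+\ell_{k+1}} .
\]
This produces a configuration $\omega=(\bs a,\bs r)$, with $r_K=T/\tau$ in place of $\rho$. Denote its step function by $\mu^\omega$. The parameter $\thb$ is determined by $\omega$, $s=s_k$ and $b=\delta_k\sqrt{\tau/a_k}$. For fixed $\tb$, the map $\lb\mapsto(\bs a,\delta_k)$ preserves Lebesgue measure.

For a large constant $A$, let $G_{A,k}$ be the event defined by
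\begin{equation}\label{eq:G}
\ell_j\ge1/A,\quad 1/A\le a_j\le A,\quad |a_{j+1}-a_j|\ge1/A\quad\text{for all }j,\qquad |b|\le A .
\end{equation}
On $G_{A,k}$, the jump $\delta_k$ is $O(\tau^{-1/2})$ and the others are bounded away from zero. These $K$ events are therefore disjoint for large $\tau$. Let $G_A$ be their union. We claim that, for fixed $B$,
\begin{equation}\label{eq:cover}
\lim_{A\to\infty}\limsup_{\tau\to\infty}\sqrt\tau\,\Pr(\gamma\le B,\ \thb\notin G_A)=0 .
\end{equation}
Fix $k$ and consider the event $\sqrt\tau|\delta_k|\underline\ell_k^{3/4}\le B$. Given $\tb$, its probability is at most $CB\tau^{-1/2}\underline\ell_k^{-3/4}$. By H\"older's inequality, the part where $\min_j\ell_j<\varepsilon$ has probability at most $CB\tau^{-1/2}\varepsilon^{1/7}$. On the remaining part, $|\delta_k|\le B\varepsilon^{-3/4}\tau^{-1/2}$. The density of $(\bs a,\delta_k)$ given $\tb$ is at most $C\exp(-\beta\sum_ja_j/2)$. So the portion where some $a_j\notin[\varepsilon',1/\varepsilon']$ or some $|a_{j+1}-a_j|<\varepsilon'$ has probability at most $B\varepsilon^{-3/4}\tau^{-1/2}$ times a quantity tending to zero with $\varepsilon'$. What is left lies in $G_{A,k}$ once $A$ is large. Choosing $\varepsilon$ and then $\varepsilon'$ small proves \eqref{eq:cover}.

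Let $E_A$ be the event that both $\thb$ and $\thb'$ lie in $G_A$. By \eqref{eq:crude}, and \eqref{eq:W} with $p=9/2$,
\[
\E\{|\vt-\vt'|^2;\ \max(W,\gamma,\gamma')>B\}\le CB^{-1/2}\tau^{-1/2}.
\]
On the complementary event, $|\vt-\vt'|\le CB$ and \eqref{eq:cover} applies to both copies. Hence
\begin{equation}\label{eq:loc}
\lim_{A\to\infty}\limsup_{\tau\to\infty}\sqrt\tau\,\E\{|\vt-\vt'|^2;E_A^c\}=0 .
\end{equation}
Put $\Sg_A=\E\{\Pr(G_A|\xb)\Cov(\vt|\xb,G_A)\}$. Then
\begin{equation}\label{eq:sandwich}
\tfrac12\E\{(\vt-\vt')(\vt-\vt')^T;E_A\}=\E\{\Pr(G_A|\xb)^2\Cov(\vt|\xb,G_A)\}\preceq\Sg_A\preceq\Sg_\vartheta ,
\end{equation}
where the last step is the law of total covariance. By \eqref{eq:loc}, it suffices to find the limit of $\sqrt\tau\,\Sg_A$ and then let $A\to\infty$.

\subsubsection{The limit when $\omega$ is known}

In this step and the next, $A$ is fixed and the prior is conditioned on $G_A$. Expectations in this model are denoted by $\E_A$, and covariances by $\Cov_A$. Thus $\Sg_A=\Pr(G_A)\,\E_A\{\Cov_A(\vt|\xb)\}$, and $\vt$ is bounded.

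Use Lebesgue measure for $(\bs a,b)$, and mass $\tau^{-K}$ at each grid point $(\bs r,s)$. The original prior then has density $\tau^{-1/2}w(s)(1+o(1))$, uniformly on $G_A$. Therefore $\sqrt\tau$ times its restriction to $G_A$ converges weakly to the finite measure $\nu_A=w(s)\dd\omega\dd s\dd b$, restricted by \eqref{eq:G}. Moreover, $\vt=\bs z(s)+O(\tau^{-1/2})$.

Let $X(s)=\int_0^sx$, and let $X^{\bs r}$ be its linear interpolant at $r_0,\dots,r_K$. Define
\[
Y_\tau(s)=\sqrt{\tau/a_k}\,\bigl(X^{\bs r}(s)-X(s)\bigr),\qquad s\in[r_{k-1},r_k].
\]
We extend $Y_\tau$ and $Y$ by zero to continuous functions on $[0,\rho+1]$.

Fix $\omega$ and a candidate $(s,b)$ with $s\in(r_{k-1},r_k)$. Put $d_-=s-r_{k-1}$ and $d_+=r_k-s$. Let $X_-$ and $X_+$ be the total counts on these two pieces. Merging preserves the total mean, so the log-likelihood ratio of the candidate against $\mu^\omega$ is
\[
X_-\ln\Bigl(1-\frac{b}{\sqrt{a_k\tau}}\,\frac{d_+}{d_-+d_+}\Bigr)+X_+\ln\Bigl(1+\frac{b}{\sqrt{a_k\tau}}\,\frac{d_-}{d_-+d_+}\Bigr).
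\]
Lemma~\ref{lem:noise} gives $\|x-\mu^\omega\|=O_P(\tau^{-1/2})$, so $X_\pm=\tau a_kd_\pm+O_P(\sqrt\tau)$ uniformly in $s$. Expanding the logarithms, the ratio becomes
\begin{equation}\label{eq:lan}
bY_\tau(s)-b^2v(s)/2+o_P(1),
\end{equation}
uniformly over the candidates.

Let $\bs m_\tau(\omega,Y_\tau)$ and $\bs H_\tau(\omega,Y_\tau)$ be the mean and covariance of $\bs z(s)$ under the normalized weights $w(s)e^{bY_\tau(s)-b^2v(s)/2}$. Here $s$ lies on the grid and $(s,b)$ satisfies \eqref{eq:G}. By \eqref{eq:lan},
\begin{equation}\label{eq:post}
\E_A\{\vt|\xb,\omega\}=\bs m_\tau(\omega,Y_\tau)+o_P(1),\qquad
\Cov_A(\vt|\xb,\omega)=\bs H_\tau(\omega,Y_\tau)+o_P(1).
\end{equation}
Let $Z_A$ be the first expression in \eqref{eq:Z}, restricted by \eqref{eq:G}. Let $\bs m(\omega,Y)$ and $\bs H(\omega,Y)$ be the mean and covariance of $\bs z(s)$ under the density proportional to $Z_A$. For $\nu_A$-almost every $\omega$, the allowed values of $s$ form a finite union of intervals of positive total length, whose endpoints are continuous at $\omega$. Convergence of Riemann sums then gives
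\begin{equation}\label{eq:cont}
(\bs m_\tau,\bs H_\tau)(\omega_\tau,y_\tau)\to(\bs m,\bs H)(\omega,y)
\end{equation}
whenever allowed configurations $\omega_\tau$ tend to such an $\omega$ and continuous functions $y_\tau$ tend uniformly to $y$.

By Donsker's theorem for triangular arrays, the true $(\omega,s,b)$ and the process $Y_\tau$ converge jointly in law. In the limit, $(\omega,s,b)$ has law proportional to $\nu_A$. Given these values, the limit process is $Y+b\Cov(Y(\cdot),Y(s))$; the shift is the limit of the mean of $Y_\tau$. By the Cameron-Martin formula, its law has density $e^{bY(s)-b^2v(s)/2}$ with respect to that of $Y$. Combining \eqref{eq:post} and \eqref{eq:cont} with the extended continuous mapping theorem \cite[Th.~18.11]{vdV98}, we find
\begin{equation}\label{eq:MA}
\sqrt\tau\,\Pr(G_A)\,\E_A\{\Cov_A(\vt|\xb,\omega)\}\to\bs M_A:=\int\E\Bigl\{\bs H(\omega,Y)\int_0^\rho Z_A(s)\dd s\Bigr\}\dd\omega .
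\end{equation}

\subsubsection{Removing the knowledge of $\omega$}

Take a posterior copy in the conditioned model. Then $\|\mu^\omega-\mu^{\omega'}\|=O_P(\tau^{-1/2})$. Lemma~\ref{lem:stab} with $J=K-1$, together with \eqref{eq:G}, gives
\[
|\bs a-\bs a'|=O_P(\tau^{-1/2}),\qquad|\bs r-\bs r'|=O_P(\tau^{-2/3}).
\]
Between $r_j$ and $r_j'$, the function $X$ varies by at most $\Lambda|r_j-r_j'|+U\tau^{-1/2}|r_j-r_j'|^{1/4}=O_P(\tau^{-2/3})$. Both interpolants have slopes $O_P(1)$. Hence $\sup|X^{\bs r}-X^{\bs r'}|=O_P(\tau^{-2/3})$, and both interpolants are within $O_P(\tau^{-2/3})$ of $X$ between $r_j$ and $r_j'$. As $\sup|Y_\tau|=O_P(1)$, it follows that $\sup|Y_\tau-Y_\tau'|\to0$ in probability.

Thus $(\omega,Y_\tau)$ and $(\omega',Y_\tau')$ converge jointly in law to two equal random elements. By \eqref{eq:post} and \eqref{eq:cont}, the bounded variable $\E_A\{\vt|\xb,\omega\}-\E_A\{\vt'|\xb,\omega'\}$ tends to zero in probability. Half its second moment matrix equals
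\[
\E_A\{\Cov_A(\vt|\xb)\}-\E_A\{\Cov_A(\vt|\xb,\omega)\}.
\]
Together with \eqref{eq:MA}, this proves $\sqrt\tau\,\Sg_A\to\bs M_A$.

\subsubsection{Final expression and positivity}

For any vector $\bs c$,
\[
\bs c^T\bs M_A\bs c=\int\E\Bigl\{\min_{y\in\mathbb R}\int(\bs c^T\bs z(s)-y)^2Z_A(s)\dd s\Bigr\}\dd\omega .
\]
For almost every $(\omega,Y)$, $Z_A$ increases to the integrable function $Z$, and $\bs z$ is bounded. The minimum therefore increases to the corresponding minimum for $Z$. By monotone convergence, $\bs c^T\bs M_A\bs c\uparrow\bs c^T\bs M\bs c$. This limit is finite because $\Sg_A\preceq\Sg_\vartheta=O(\tau^{-1/2})$. Now \eqref{eq:loc} and \eqref{eq:sandwich} give
\[
\sqrt\tau\,\Sg_\vartheta\to\bs M .
\]

Suppose that $\bs c^T\bs M\bs c=0$. The configurations with $r_{K-1}<1$ and distinct levels have positive measure, and for them $Z>0$ almost everywhere on $(0,1)$. For one such configuration, $\bs c^T\bs z(s)$ is thus almost everywhere constant on $(0,1)$. Varying $s$ inside the $k$-th interval shows that the coefficient of $t_k/\tau$ in $\bs c$ vanishes. When $s$ crosses $r_{k-1}$, for $2\le k\le K$, the only rate that changes is $\lambda_k$, from $a_{k-1}$ to $a_k$. Its coefficient vanishes too. Hence $\bs c=\bs0$.

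\subsection{Derivation of $c_1$ and $c_{K+1}$}

Write $L=\ln\tau$ and $n=n_1$. Let $\bar x_I$ and $\bar\mu_I$ be averages over an integer interval $I$ with $|I|$ samples. Put $\bar x_j=\bar x_{[1,j]}$ and $m_j=(\alpha_1+j\bar x_j)/(\beta+j)$. Since $\E\{\lambda_1|\xb,\tb\}=m_n$, \eqref{eq:condvar} gives
\begin{equation}\label{eq:split}
[\Sg]_{\lambda_1,\lambda_1}=\bigl(1+o(1)\bigr)\frac{\alpha_1}{\beta}\,\frac L\tau+\mathcal J,\qquad
\mathcal J=\E\{(m_n-m_{n'})^2;\ n<n'\}.
\end{equation}

Let $m_*=1+\max_j(m_j+\bar x_j)$, so that $|m_j-\bar x_j|\le Cm_*/j$. We can dominate the $x_i$ by independent $\mathcal P(\Lambda)$ variables, whose running means form a reverse martingale. Doob's inequality then gives
\begin{equation}\label{eq:doob}
\E\{m_*^p|\thb\}\le C_p\Lambda^p .
\end{equation}
We also use Chernoff's inequality and an elementary bound on $D$:
\begin{equation}\label{eq:chernoff}
\Pr\bigl(|I|\,D(\bar x_I\|\bar\mu_I)\ge y\mid\thb\bigr)\le2e^{-y},\qquad D(y\|y^*)\ge(\sqrt y-\sqrt{y^*})^2 .
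\end{equation}
The latter shows that $c_1$ is finite. Let $\Omega$ be the event that, for every $I$, both $\sqrt{\bar\mu_I}$ and $\sqrt{\bar\mu_I'}$ are within $\sqrt{8L/|I|}$ of $\sqrt{\bar x_I}$. Then $\Pr(\Omega^c)=O(\tau^{-6})$. By \eqref{eq:doob}, $\Omega^c$ contributes $O(\tau^{-3})$ to $\mathcal J$.

\subsubsection{Long first segment}

Work on $\Omega\cap\{n<n'\}$ and put $h=n'-n$. Since $\mu'$ is constant on $[1,n']$, we have $(\bar x_n-\bar x_{n'})^2\le Cm_*L/n$. The intervals $[1,n]$ and $(n,n+\min(h,n_2)]$ have means $\lambda_1$ and $\lambda_2$ under $\thb$, and equal means under $\thb'$. Hence
\[
\min(n,n_2,h)\,\Delta_1^2\le128L .
\]
If $\min(n,n_2)\Delta_1^2>128L$, then $h\le128L/\Delta_1^2<n$. In that case $|\sqrt{\bar x_{(n,n']}}-\sqrt{\bar x_n}|\le2\sqrt{8L/h}$. Using $\Delta_1^2\le\Lambda$, we get
\[
|\bar x_{n'}-\bar x_n|=\frac h{n'}\,|\bar x_{(n,n']}-\bar x_n|\le C\,\frac{\sqrt{m_*hL}+L}{n}\le C\,\frac{\sqrt{m_*\Lambda}\;L}{n|\Delta_1|}.
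\]
In both cases, therefore,
\[
(m_n-m_{n'})^2\le Cm_*^2\Lambda\Bigl[\frac Ln\,\mathbb I\{\min(n,n_2)\Delta_1^2\le128L\}+\frac{L^2}{n^2\Delta_1^2}\,\mathbb I\{n\Delta_1^2>128L\}\Bigr].
\]
Apply \eqref{eq:doob} and integrate over $\Delta_1$, whose weighted density is bounded. This yields
\begin{equation}\label{eq:tail}
\E\{(m_n-m_{n'})^2;\ n<n',\,\Omega\mid\tb\}\le CL^{3/2}\bigl(n^{-3/2}+n^{-1}n_2^{-1/2}\bigr).
\end{equation}
We have $\E\{n^{-1}n_2^{-1/2}\}\le CL\tau^{-3/2}$. This follows from independence if $K\ge2$, and from $\max(n,n_2)\ge\tau/2$ if $K=1$. Thus, with $C$ independent of $A$,
\begin{equation}\label{eq:long}
\limsup_{\tau\to\infty}\frac\tau L\,\E\{(m_n-m_{n'})^2;\ AL<n<n'\}\le\frac C{\sqrt A}.
\end{equation}

\subsubsection{Short first segment}

Fix $A$. Let $\Pr^*$ be the law of $(\thb,\thb',\xb)$ conditioned on $\{n\le AL\}$, an event of probability $(1+o(1))AL/\tau$. The copy $\thb'$ is still drawn from the original posterior. Call an event \emph{negligible} if its unconditional probability is $o(L/\tau)$. Its $\Pr^*$-probability then tends to zero. In this step, $o_P(1)$ refers to $\Pr^*$.

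Under $\Pr^*$, $n/L$ is independent of $\lb$ and asymptotically uniform on $(0,A)$. For each $\varepsilon>0$, $t_2>\tau^{1-\varepsilon}$ with probability tending to one. With $j_0=\lfloor L^2\rfloor$, the law of large numbers gives
\[
\bar x_n=\lambda_1+o_P(1),\qquad m_n=\lambda_1+o_P(1),\qquad \bar x_{j_0}=\lambda_2+o_P(1).
\]
Put $D_0=D(\lambda_1\|\lambda_2)$ and fix $0<\varepsilon<1/6$. We prove four facts.

\emph{i) On $\{n<n'\}\cap\{n'\le L^2\text{ or }n'\ge\tau-L^2\}$, we have $m_{n'}-m_n=o_P(1)$.}
The restriction on $n'$ alone has unconditional probability $O(L^2/\tau)$. Given $\thb'$, \eqref{eq:chernoff} shows that $jD(\bar x_j\|\lambda_1')\le5\ln L$ for $j=n'$ and all $j\le\min(n',AL)$, except with probability $O(L^{-4})$. The exceptional event is therefore negligible. Outside it, $|\sqrt{\bar x_n}-\sqrt{\bar x_{n'}}|\le2\sqrt{5(\ln L)/n}=o_P(1)$.

\emph{ii) On $\{n'>L^2\}$, both $\lambda_1'$ and $m_{n'}$ equal $\lambda_2+o_P(1)$.}
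Indeed, on $\Omega$, $\sqrt{\lambda_1'}$ is within $O(L^{-1/2})$ of both $\sqrt{\bar x_{j_0}}$ and $\sqrt{\bar x_{n'}}$.

\emph{iii) $\Pr^*\bigl(nD_0\ge(\frac12+3\varepsilon)L,\ n'>L^2\bigr)\to0$.}
First, $n\le AL$ forces $\gamma'<14W$ for large $\tau$. Otherwise Lemma~\ref{lem:stab}, with the copies exchanged, gives $n'\le3n/2$. Then $\gamma'\le W\sqrt\tau\,(3AL/(2\tau))^{3/4}<W$, a contradiction. The event $14W>\tau^\varepsilon$ is negligible by Lemma~\ref{lem:noise}, so we may assume $\gamma'\le\tau^\varepsilon$. By \eqref{eq:gamma} and \eqref{eq:chernoff}, the event
\[
\gamma'\le\tau^\varepsilon\quad\text{and}\quad jD(\bar x_j\|\lambda_1')\ge(\tfrac12+2\varepsilon)L\ \text{ for some }j\le\min(n',AL)
\]
has probability $O(\tau^{\varepsilon-1/2}\,L\,\tau^{-1/2-2\varepsilon})$ and is negligible. On $\{n'>L^2\}$, fact ii) gives $D(\bar x_n\|\lambda_1')=D_0+o_P(1)$. Taking $j=n$ proves the claim.

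\emph{iv) $\Pr^*\bigl(nD_0\le(\frac12-3\varepsilon)L,\ n'\le L^2\bigr)\to0$.}
Let $\zeta$ collect all the parameters except $(t_1,\lambda_1)$. Put $j_1=\lfloor\tau^{1-\varepsilon}\rfloor$, fix $B>1$, and define
\begin{align*}
F_0&=\bigl\{t_2>j_1,\ \ 1/B\le\lambda_2\le B,\ \ \textstyle\max_{j\le j_1}j|\bar x_j-\lambda_2|\le\sqrt\tau\bigr\},\\
F_1&=F_0\cap\bigl\{n\le AL,\ \ nD(\bar x_n\|\lambda_2)\le(\tfrac12-2\varepsilon)L\bigr\}.
\end{align*}
The event $F_0$ depends only on $(\xb,\zeta)$. By Kolmogorov's inequality, $\Pr^*(F_0)\to\Pr(1/B\le\lambda_2\le B)$.

Given $(\xb,\zeta)$, the posterior of $(n,\lambda_1)$ at an admissible point $(j,y)$ is proportional to
\[
f_1(y)\exp\{j\bar x_j\ln(y/\lambda_2)-j(y-\lambda_2)\}.
\]
The exponent is at most $jD(\bar x_j\|\lambda_2)$, so $F_1$ has total weight at most $AL\tau^{1/2-2\varepsilon}$. If this weight is nonzero, then $F_0$ holds and some $j\le AL$ is admissible. Since $t_2>j_1$, every $j\in[AL,j_1]$ is then admissible as well. For these $j$ and $|y-\lambda_2|\le\tau^{-1/2}$, the exponent equals
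\[
j(\bar x_j-\lambda_2)\ln(y/\lambda_2)-jD(\lambda_2\|y)\ge-C_B .
\]
Such points have total weight at least $c_B\tau^{1/2-\varepsilon}$. Therefore $\Pr(F_1|\xb,\zeta)\le C_{A,B}L\tau^{-\varepsilon}$ in all cases, and the same bound holds for $\Pr(F_1|\xb)$. By conditional independence of the two copies,
\[
\Pr(F_1,\ n'\le L^2)=\E\{\Pr(F_1|\xb)\Pr(n'\le L^2|\xb)\}\le C_{A,B}L^3\tau^{-1-\varepsilon}.
\]
This is negligible. Since $D(\bar x_n\|\lambda_2)=D_0+o_P(1)$, letting $B\to\infty$ proves the claim.

Facts i)--iv), with $\varepsilon\downarrow0$, give
\[
(m_n-m_{n'})^2\,\mathbb I\{n<n'\}=(\lambda_1-\lambda_2)^2\,\mathbb I\{nD_0<L/2\}+o_P(1).
\]
Both sides are uniformly integrable under $\Pr^*$, by \eqref{eq:doob}. Hence
\[
\frac\tau L\,\E\{(m_n-m_{n'})^2;\ n<n',\ n\le AL\}\to\E\Bigl\{(\lambda_1-\lambda_2)^2\min\Bigl(A,\frac1{2D_0}\Bigr)\Bigr\}.
\]
Let $A\to\infty$, and use \eqref{eq:long} and \eqref{eq:split}. We obtain $[\Sg]_{\lambda_1,\lambda_1}\sim c_1L/\tau$.

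\subsubsection{Last segment}

In the symmetric case, reversing time gives the result for $\lambda_2$. In the other cases,
\[
\Pr(n_{K+1}=j)\le Cj/\tau^2 .
\]
If $\rho>K$, this holds because $n_{K+1}\ge c\tau$. If $K\ge2$, the equality $n_{K+1}=j$ leaves at most $j$ values for $n_1$, and it determines $n_K$ from $n_1,\dots,n_{K-1}$. Consequently $\E\{n_{K+1}^{-3/2}\}\le C\tau^{-3/2}$ and $\E\{n_{K+1}^{-2}\}\le CL\tau^{-2}$. Also $\E\{n_K^{-1}\}\le CL/\tau$.

Let $\widetilde{\mathcal J}$ be the analogue of $\mathcal J$ for the last segment. The proof of \eqref{eq:tail} applies to the reversed series, with $(n_{K+1},n_K)$ in place of $(n,n_2)$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{eq:Jlast}
\widetilde{\mathcal J}=O(L^{5/2}\tau^{-3/2}).
\end{equation}
The variable $\tau/(\beta+n_{K+1})$ converges in law to $1/(\rho-S_K)$ and has bounded moments of order $3/2$. So \eqref{eq:condvar} yields $\tau[\Sg]_{\lambda_{K+1},\lambda_{K+1}}\to c_{K+1}<\infty$.

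\subsection{Derivation of the off-diagonal blocks}

Consider $\E\{(\lambda_1-\lambda_1')(\vt-\vt')\}$. On $E_A$, both $\mu$ and $\mu'$ are constant on $(0,1/A)$, so $|\lambda_1-\lambda_1'|\le2A^{3/4}W/\sqrt\tau$. Also $|\vt-\vt'|\le C_A$ there, and $\E\{W;E_A\}\le2\E\{U;G_A\}\le C_A\tau^{-1/2}$. Thus $E_A$ contributes $O(1/\tau)=o(\tau^{-3/4})$. By the Cauchy-Schwarz inequality and \eqref{eq:loc}, the contribution of $E_A^c$ is, for large $A$, an arbitrarily small multiple of $[\Sg]_{\lambda_1,\lambda_1}^{1/2}\tau^{-1/4}$. The normalized block therefore tends to zero. The same argument applies to $\lambda_{K+1}$.

The rates $\lambda_1$ and $\lambda_{K+1}$ are independent given $(\xb,\tb)$. With $\widetilde m=\E\{\lambda_{K+1}|\xb,\tb\}$, this gives
\[
[\Sg]_{\lambda_1,\lambda_{K+1}}=\E\{(m_n-m_{n'})(\widetilde m-\widetilde m');\ n<n'\}.
\]
Outside the symmetric case, this is at most $(\mathcal J\widetilde{\mathcal J})^{1/2}=o(1/\tau)$ in absolute value, by \eqref{eq:Jlast}.

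In the symmetric case, both factors have second moment $O(L/\tau)$. We split $\{n<n'\}$ into three parts. Where $n>AL$, \eqref{eq:long} controls the first factor. Where $T-n'>AL$, its time-reversed version controls the second. On the rest, $n\le AL$ and $n'\ge\tau-L^2$, so fact i) and uniform integrability make the second moment of the first factor $o(L/\tau)$. Applying the Cauchy-Schwarz inequality on each part and letting $A\to\infty$ gives $[\Sg]_{\lambda_1,\lambda_2}=o(L/\tau)$. This completes the proof of Theorem~\ref{th:main}.

\subsection{Derivation of Corollary \ref{cor}}

For (a), write $u_k=u_k(h_k)$ and $\varepsilon=1/(8K)$. Choose a compact box in $(0,\infty)^{K+1}$, of positive prior probability, on which $\exp\{-(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2/2\}\le\varepsilon$ for all $i\ne j$. For $\lb$ in this box, $\mathrm{BC}(\tb,\tb^*)\le\varepsilon$ whenever $\tb\ne\tb^*$. By \eqref{eq:P22},
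\[
[\bs P_{22}(\lb)]_{k,k}\ge2(1-\varepsilon)u_k,\qquad|[\bs P_{22}(\lb)]_{k,l}|\le4\varepsilon\sqrt{u_ku_l}\quad(k\ne l).
\]
Diagonal dominance gives $\bs P_{22}(\lb)\succeq\diag(u_1,\dots,u_K)$. On the same box, $\E\{\bs\psi\bs\psi^T|\lb\}\succeq\diag(\E\{n_k\}/\lambda_k)\succeq c\tau\bs I$, and \eqref{eq:P12} gives $|[\bs P_{12}(\lb)]_{k,l}|\le Cu_l$. The conditional second moment matrix of $(\bs\psi,\bs\phi)$ is thus at least $c\diag(\tau\bs I,u_1,\dots,u_K)$ for large $\tau$, uniformly in $\bs h$.

Outside the box, this conditional matrix is nonnegative definite. The same lower bound therefore holds for $\bs P$, with a smaller $c$. Since $\bs V=-\diag\bigl(\bs I,(h_ku_k\Phi_k(h_k))_k\bigr)$,
\[
\bs R(\bs h)\preceq C\diag\bigl(\tau^{-1}\bs I,\ (h_k^2u_k\Phi_k(h_k)^2)_k\bigr).
\]
By \eqref{eq:Phi}, $h_k^2\Phi_k(h_k)^2\le C|h_k|\le C\tau$. The stated ratios follow from Theorem~\ref{th:main}.

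For (b), \eqref{eq:Phi} shows that the right-hand side of \eqref{eq:ft} is at least $c\tau^{3/2}$ when $h_k=\lfloor\tau/2\rfloor$. Restricting the integral $\Psi_k(h)$ to $y_1\in[1,2]$, $y_3\in[5,6]$ and $|y_2-y_1|\le1/(2\sqrt h)$ gives $\Psi_k(h)\ge c/\sqrt h$. So the right-hand side of \eqref{eq:relabel} is at least $c\tau^{-1/2}$. Finally, that of \eqref{eq:oracle} is at least $c(\ln\tau)/\tau$ for $k=1$, and at least $c/q_\tau$ for $k=K+1$. These are the orders found in Theorem~\ref{th:main}.

\begin{thebibliography}{99}

\bibitem{Sca98} J. D. Scargle, ``Studies in astronomical time series analysis. V. Bayesian blocks, a new method to analyze structure in photon counting data,'' \emph{Astrophys. J.}, vol. 504, 1998.

\bibitem{RA86} A. E. Raftery and V. E. Akman, ``Bayesian analysis of a Poisson process with a change-point,'' \emph{Biometrika}, vol. 73, 1986.

\bibitem{Fea06} P. Fearnhead, ``Exact and efficient Bayesian inference for multiple changepoint problems,'' \emph{Stat. Comput.}, vol. 16, 2006.

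\bibitem{WW88} E. Weinstein and A. J. Weiss, ``A general class of lower bounds in parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.

\bibitem{BREC17} L. Bacharach, A. Renaux, M. N. El Korso, and E. Chaumette, ``Weiss-Weinstein bound on multiple change-points estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.

\bibitem{BERT16} L. Bacharach, M. N. El Korso, A. Renaux, and J.-Y. Tourneret, ``A Bayesian lower bound for parameter estimation of Poisson data including multiple changes (extended),'' arXiv:1609.03423, 2016.

\bibitem{BERT19} L. Bacharach, M. N. El Korso, A. Renaux, and J.-Y. Tourneret, ``A hybrid lower bound for parameter estimation of signals with multiple change-points,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.

\bibitem{CF18} E. Chaumette and C. Fritsche, ``A general class of Bayesian lower bounds tighter than the Weiss-Weinstein family,'' in \emph{Proc. Int. Conf. Information Fusion}, 2018.

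\bibitem{AT23} O. Aharon and J. Tabrikian, ``A class of Bayesian lower bounds for parameter estimation via arbitrary test-point transformation,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.

\bibitem{AT24} O. Aharon and J. Tabrikian, ``Asymptotically tight Bayesian Cram\'er-Rao bound,'' \emph{IEEE Trans. Signal Process.}, vol. 72, 2024.

\bibitem{IH81} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{RS95} H. Rubin and K.-S. Song, ``Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise,'' \emph{Ann. Statist.}, vol. 23, 1995.

\bibitem{VFLR23} N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret, ``Optimal change-point detection and localization,'' arXiv:2010.11470, 2020.

\bibitem{Cha23} H. P. Chan, ``Minimizing change-point estimation error,'' arXiv:2302.00235, 2023.

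\bibitem{FG93} D. P. Foster and E. I. George, ``Estimation up to a change-point,'' \emph{Ann. Statist.}, vol. 21, 1993.

\bibitem{Lia10} H. Lian, ``Posterior convergence and model estimation in Bayesian change-point problems,'' \emph{Electron. J. Statist.}, vol. 4, 2010.

\bibitem{BMZ87} B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, ``Some classes of global Cram\'er-Rao bounds,'' \emph{Ann. Statist.}, vol. 15, 1987.

\bibitem{LeC73} L. Le Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol. 1, 1973.

\bibitem{RS04} A. Ra\v{c}kauskas and C. Suquet, ``H\"older norm test statistics for epidemic change,'' \emph{J. Statist. Plann. Inference}, vol. 126, 2004.

\bibitem{vdV98} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge Univ. Press, 1998.

\end{thebibliography}

\end{document}
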